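\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithmic,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\fc}{{\triangledown}}
\newcommand{\ns}{{\triangleright}}
\newcommand{\ifc}{{\vartriangle}}
\newcommand{\ins}{{\triangleleft}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\rt}{{\rightarrow}}
\newcommand{\lf}{{\leftarrow}}
\newcommand{\tst}{{?}}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\pth}[1]{\mathsf{#1}}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\TOWER}{\textsc{Tower}}

\title{Positional Predicates on Tree Paths:\\ a Classification of Satisfiability}
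\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path expression on an ordered tree returns a list of nodes. Graded paths test the length of this list. The positional predicates of XPath pick entries from it, and navigation continues from those entries. For every fixed finite set of conditions on \texttt{position()} and \texttt{last()}, applied to arbitrary paths and nested freely, we determine the complexity of satisfiability over finite trees without data values. For Regular XPath the problem is complete for \EXP, 2\EXP, 3\EXP{} or \TOWER, or is undecidable, according to explicit criteria. For Core XPath the classification is the same, except that the 3\EXP{} case drops to 2\EXP. In particular, the problem stays in \EXP{} if one may take the first and the last node of a list. It is 2\EXP-complete for the second node, \TOWER-complete for every other node, and undecidable for the middle node.
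\end{abstract}

\section{Introduction}

Evaluated at a node of an XML document, a path expression returns a list of nodes, sorted in document order and free of duplicates. XPath gives two kinds of numerical access to this list. One may test its length, as in \verb|count(descendant::b)>5|. B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{BGLS10} add this operation to a tree logic under the name of \emph{graded paths}. One may also pick entries by position, as in \verb|(descendant::b)[2]|, and continue to navigate from there. The second operation subsumes the first, since a list has more than five entries exactly when it has a sixth.

Positional predicates are usually treated as abbreviations \cite{GR05,tCM09,BGLS10}. If $\ll$ leads from a node to all later nodes, then
\[
\pi[1]\ \equiv\ \pi\ \texttt{except}\ (\pi/{\ll}),
\]
and other constant positions are obtained by iteration. This gives decidability, but nested \texttt{except} makes satisfiability non-elementary \cite{tCL09}. A way to move \texttt{except} to the top level is suggested in \cite[Section~4.1]{BGLS10}, but it does not preserve the semantics (see Section~\ref{sec:xpath}). We know of no elementary bound for nested positional predicates on general paths, even for $[1]$. So we ask what each positional predicate costs when it is taken as a primitive.

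The answer depends sharply on the predicate. Suppose that \texttt{P} returns a single node with two children, and that the top element of the document is named \texttt{top}. Consider
\begin{verbatim}
    ( P/child::* | self::*[a]/ancestor::top )[2]
\end{verbatim}
If the \emph{starting} node has a child named \texttt{a}, then \texttt{top} occupies the first position and the left child is returned. Otherwise the right child is returned. A property of the starting node has steered a move made far away, and \texttt{P} was written only once. By nesting $n$ such steps we carry an $n$-bit address across the tree. This costs an exponential, which the predicate $[1]$ turns out not to cost. The following table shows some instances of our result.

\begin{center}
\begin{tabular}{l|c|c}
Predicates & Core XPath & Regular XPath\\ \hline
\texttt{[1]}, \texttt{[last()]} and \texttt{[last()>5]} together & \EXP & \EXP\\
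any of \texttt{[2]}, \texttt{[position()>1]}, \texttt{[position()<=10]} & 2\EXP & 2\EXP\\
\texttt{[last() mod 2=0]} & 2\EXP & 2\EXP\\
\texttt{[position()=2 and last() mod 2=0]} & 2\EXP & 3\EXP\\
\texttt{[position() mod 2=0]} & \TOWER & \TOWER\\
\texttt{[2*position()=last()]} & undecidable & undecidable
\end{tabular}
\end{center}

\paragraph{Contribution and Outline}
Section~\ref{sec:logic} defines the logic and states the classification (Theorem~\ref{thm:main}). It covers every finite set of predicates that depend only on \texttt{position()} and \texttt{last()}. Section~\ref{sec:algo} gives one algorithm that achieves all the elementary upper bounds, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:xml} treats constants given in the input, containment and schemas. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

\section{Positional Tree Logic}\label{sec:logic}

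\subsection{Trees}

Trees are finite, unranked and sibling-ordered. Each node carries a set of propositions; single labels are discussed in Section~\ref{sec:schemas}. We write $<$ for the document order.

We also use the \emph{binary view} of a tree. In it, the \emph{successors} of a node $x$ are its first child $x\fc$ and its next sibling $x\ns$. The \emph{modalities} are $\fc$, $\ns$ and their converses $\ifc$, $\ins$. The words successor, neighbour and binary subtree refer to this view, while child, leaf and ancestor refer to the unranked tree. The binary subtree of $x$ is an interval of the document order. It consists of $x$, then the binary subtree of $x\fc$, then that of $x\ns$.

\subsection{Selectors}

A \emph{selector} is any relation $R\subseteq\mathbb N^2$. It acts on a set $X$ of nodes by
\[
X[R]=\bigl\{\,y\in X \;\bigm|\; R\bigl(|\{z\in X\mid z<y\}|,\ |\{z\in X\mid z>y\}|\bigr)\bigr\}.
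\]
Thus $R(i,j)$ is a condition on $\texttt{position()}=i+1$ and $\texttt{last()}=i+j+1$, and every such condition is a selector.

\subsection{Syntax and Semantics}

Let $\Gamma$ be a finite set of selectors. The paths and formulas of $\Reg(\Gamma)$ are
\begin{align*}
\pi &::= \nm{axis}\mid \tst\phi\mid \pi/\pi\mid \pi\cup\pi\mid \pi^*\mid \pi[R] &&(R\in\Gamma)\\
\phi &::= \top\mid a\mid\neg\phi\mid\phi\wedge\phi\mid\ex{\pi} &&(a\text{ a proposition}).
\end{align*}
The axes are child $\dn$, parent $\up$, next sibling $\rt$, previous sibling $\lf$, and their transitive closures $\dn^+,\up^+,\rt^+,\lf^+$. The fragment without $\pi^*$ is $\Core(\Gamma)$. For $\Gamma=\emptyset$ these are Regular XPath and Core XPath. Our reductions do not use $\rt$ and $\lf$, which the W3C standard lacks. The size of an expression is the number of nodes of its syntax tree, and $\pi^k$ abbreviates a $k$-fold composition.

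A path maps a node $x$ to a set $\pi(x)$ of nodes. We write $\pi(X)$ for $\bigcup_{x\in X}\pi(x)$. The test $\tst\phi$ returns $\{x\}$ if $\phi$ holds at $x$, and $\emptyset$ otherwise. Composition, union and star have their relational meaning, and
\[
(\pi[R])(x)=\pi(x)[R].
\]
The formula $\ex\pi$ holds at $x$ if $\pi(x)\neq\emptyset$. A formula is \emph{satisfiable} if it holds at some node of some tree. Replacing $\phi$ by $\phi\vee\ex{\dn^+/\tst\phi}$, we may ask that it hold at the root.

\subsection{Restrictions over Selectors}

A selector $R$ is
\begin{itemize}
\item \emph{recognizable} if there are $t,p\ge1$ such that $R(i,j)\Leftrightarrow R(i+p,j)$ whenever $i\ge t$, and $R(i,j)\Leftrightarrow R(i,j+p)$ whenever $j\ge t$;
\item \emph{anchored} if there are $t,p\ge 1$ such that $R(i,j)$ depends only on $\min(i,t)$, $\min(j,t)$ and $(i+j)\bmod p$;
\item \emph{aperiodic} if it is anchored with $p=1$;
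\item \emph{plain} if, for some $L\subseteq\mathbb N$, it is one of the relations
\[
\{(i,j)\mid i+j\in L\},\qquad \{(0,j)\mid j\in L\},\qquad \{(i,0)\mid i\in L\}.
\]
\end{itemize}
Aperiodic selectors are anchored, and anchored selectors are recognizable. An anchored selector treats alike all entries of a list that are far from both ends. A plain selector tests the length of the list and then returns, depending on its form, the whole list, the first entry or the last entry.

\begin{theorem}[Classification]\label{thm:main}
Fix a finite set $\Gamma$ of selectors, and consider satisfiability over finite trees.
\begin{enumerate}
\item If some selector of $\Gamma$ is not recognizable, then $\Core(\Gamma)$ and $\Reg(\Gamma)$ are undecidable.
\item If all are recognizable and one is not anchored, then both logics are \TOWER-complete.
\item Suppose that all are anchored. Let $e_1=0$ if all are plain, and $e_1=1$ otherwise. Let $e_2=0$ if all are aperiodic, and $e_2=1$ otherwise. Then $\Reg(\Gamma)$ is $(1+e_1+e_2)$-\EXP-complete, and $\Core(\Gamma)$ is $(1+\max(e_1,e_2))$-\EXP-complete.
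\end{enumerate}
\end{theorem}

Completeness for \TOWER{} is under elementary reductions \cite{Sch16}. In the third case it is under polynomial-time reductions.

\section{Satisfiability Algorithm}\label{sec:algo}

Until Proposition~\ref{prop:towerup} we assume that all selectors of $\Gamma$ are anchored. We fix $t$ and $p$ that work for all of them, with $p=1$ if all are aperiodic. We also fix a formula $\phi$ of size $n$.

\subsection{Overview}

We represent each path by a nondeterministic automaton that walks on the tree. The transitions available at a node may depend on the whole tree. To apply a selector, we do not determinize this automaton. Instead we let it keep track of the rank of its eventual target among the nodes that it can still reach. This multiplies the number of states by a constant. For a plain selector it is enough to delete transitions.

The transitions at a node can be read off from a short summary of the tree as seen from that node. Summaries of neighbouring nodes are related by equations that have a unique solution. The algorithm searches bottom-up for a tree annotated with a solution.

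\subsection{Preliminaries}

\paragraph{Walk graphs}
A \emph{walk graph} on a tree has a finite set $Q$ of states, with an initial state $\iota$ and a final state $f$. Its vertices are the \emph{configurations} $(x,q)$, where $x$ is a node and $q\in Q$. We say that $(x,q)$ is \emph{located} at $x$. An edge either stays at a node or follows a modality, and no edge leaves a configuration $(x,f)$. The \emph{local part} of the graph at $x$ lists the edges that leave configurations located at $x$, as triples (state, direction, state).

The \emph{endpoint set} $E(c)$ of a configuration $c$ consists of the nodes $y$ such that $(y,f)$ is reachable from $c$. If $c'$ is reachable from $c$, then $E(c')\subseteq E(c)$. The \emph{rank} of $y\in E(c)$ is
\[
\rk(c,y)=\bigl(\min(t,|\{z\in E(c)\mid z<y\}|),\ \min(t,|\{z\in E(c)\mid z>y\}|)\bigr).
\]

\begin{lemma}\label{lem:rank}
Let $c'$ be reachable from $c$, and let $y,y'\in E(c')$. If $\rk(c',y)=(t,t)$, then $\rk(c,y)=(t,t)$. If $\rk(c',y)=\rk(c',y')$, then $\rk(c,y)=\rk(c,y')$.
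\end{lemma}

\begin{proof}
The first claim follows from $E(c')\subseteq E(c)$. The second follows from the first, because at most one node of $E(c')$ has any given rank other than $(t,t)$.
\end{proof}

We define a walk graph $G_\pi$ for each path $\pi$. Its set of states will not depend on the tree.

An axis is given by a fixed automaton with at most three states, read off from
\[
\dn=\fc\ns^*,\quad \up=\ins^*\ifc,\quad \dn^+=\fc(\fc|\ns)^*,\quad \up^+=(\ins|\ifc)^*\ifc,\quad \rt=\ns,\quad \lf=\ins .
\]
The graph of $\tst\psi$ has two states, and an edge $(x,\iota)\to(x,f)$ when $\psi$ holds at $x$. For composition, union and star we take disjoint copies of the graphs of the operands and add stationary edges at every node:
\begin{itemize}
\item for $\pi_1/\pi_2$, the edge $f_1\to\iota_2$, with $\iota=\iota_1$ and $f=f_2$;
\item for $\pi_1\cup\pi_2$, the edges $\iota\to\iota_i$ and $f_i\to f$ for $i=1,2$, with $\iota,f$ new;
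\item for $\pi_1^*$, the edges $\iota\to f$, $\iota\to\iota_1$ and $f_1\to\iota$, with $\iota,f$ new.
\end{itemize}
Now let $\pi=\pi_1[R]$, and let $E_1$ and $\rk$ refer to $G_{\pi_1}$.
\begin{itemize}
\item Suppose that $R$ is plain. If it returns first entries, keep an edge $c\to c'$ only when $E_1(c)\neq\emptyset$ and $\min E_1(c)\in E_1(c')$. If it returns last entries, use $\max$ instead. If it returns whole lists, keep all edges. The final state is $f_1$. Add a new initial state $\iota$, with an edge $(x,\iota)\to(x,\iota_1)$ when $E_1(x,\iota_1)[R]\neq\emptyset$.
\item Suppose that $R$ is not plain. Pair each state with a rank $r\in\{0,\dots,t\}^2$. Put an edge $(c,r)\to(c',r')$ when $c\to c'$ is an edge and some $y\in E_1(c')$ has $\rk(c,y)=r$ and $\rk(c',y)=r'$. The final state is $(f_1,(0,0))$. Add a new initial state $\iota$, with an edge from $(x,\iota)$ to $((x,\iota_1),r)$ when some node of $E_1(x,\iota_1)[R]$ has rank $r$ in $(x,\iota_1)$.
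\end{itemize}

\begin{lemma}\label{lem:graph}
In $G_\pi$ we have $E(x,\iota)=\pi(x)$ for all $x$. Moreover, if $\pi=\pi_1[R]$, then the endpoint set of any configuration located at $x$ has the form $\{y\in E_1(c)\mid \rk(c,y)\in H\}$, for some set $H$ of ranks and some configuration $c$ of $G_{\pi_1}$ located at $x$.
\end{lemma}

\begin{proof}
We use induction on $\pi$. Only the case $\pi_1[R]$ needs an argument.

Let $R$ be plain and return first entries. A retained edge preserves $\min E_1$, and $E_1(y,f_1)=\{y\}$. So a retained walk from $c$ to the final state can only end at $\min E_1(c)$. Conversely, let $y=\min E_1(c)$ and take any walk from $c$ to $(y,f_1)$. Each configuration $c'$ on it has $y\in E_1(c')\subseteq E_1(c)$, so $y=\min E_1(c')$ and the whole walk is retained. Hence $E(c)=\{\min E_1(c)\}$, unless $E_1(c)$ is empty. The edge from $\iota$ performs the length test. The other two plain forms are similar.

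Let $R$ be non-plain. We claim that
\[
E(c,r)=\{y\in E_1(c)\mid\rk(c,y)=r\}.
\]
For $\supseteq$, take a walk from $c$ to $(y,f_1)$ and pair each configuration $c'$ on it with $\rk(c',y)$. For $\subseteq$, use induction on the length of a walk from $(c,r)$ to $((y,f_1),(0,0))$. Length $0$ is clear. Otherwise let the first edge $(c,r)\to(c',r')$ be witnessed by $y'$. By induction $y\in E_1(c')$ and $\rk(c',y)=r'=\rk(c',y')$. Lemma~\ref{lem:rank} gives $\rk(c,y)=\rk(c,y')=r$, which proves the claim. Finally, since $R$ is anchored, nodes of equal rank in $E_1(x,\iota_1)$ are all selected or all rejected. So the edges from $(x,\iota)$ yield exactly $E_1(x,\iota_1)[R]$.
\end{proof}

Let $k\le n$ be the \emph{selection depth} of $\phi$. This is the greatest nesting depth of non-plain selectors in a path of $\phi$, where the count restarts inside each test. Every construct adds at most three states, and a non-plain selector multiplies their number by $(t+1)^2$. So all walk graphs for $\phi$ have at most
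\begin{equation}\label{eq:m}
m=3n(t+1)^{2k}
\end{equation}
states.

\paragraph{Colours}
Fix a subpath $\pi$ of $\phi$. For each state $q$ of $G_\pi$ and each modality $d$, add a state $q_d$. Its only edges are $(x,q_d)\to(xd,q)$, for the nodes $x$ where $xd$ exists. Then $E(x,q_d)=E(xd,q)$, and the old endpoint sets do not change. This extended graph has at most $5m$ states. It is used only for the bookkeeping below, and not in the graphs of larger paths.

Let $S_{x,y}$ be the relation on states given by the edges from node $x$ to node $y$. Let $L_x$ be the set of pairs $(q,q')$ such that there is a walk from $(x,q)$ to $(x,q')$. Define $I_x$ in the same way for walks inside the binary subtree of $x$. Cutting a walk at each return to its starting node gives
\begin{equation}\label{eq:loops}
I_x=\Bigl(S_{x,x}\cup\bigcup_{y}S_{x,y}\,I_y\,S_{y,x}\Bigr)^*,\qquad
L_y=\bigl(I_y\cup S_{y,x}\,L_x\,S_{x,y}\bigr)^*,
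\end{equation}
where $y$ ranges over the successors of $x$. At the root, $L_x=I_x$.

The \emph{colour} of a node $z$ seen from $x$ is $\kappa_x(z)=\{q\mid z\in E(x,q)\}$. In particular $\kappa_x(x)=\{q\mid(q,f)\in L_x\}$. For a neighbour $y$ of $x$ and a set $C$ of states, put
\[
h_{x,y}(C)=\{q\mid (q,q')\in L_x\,S_{x,y}\text{ for some }q'\in C\}.
\]
If $z$ lies on the side of $y$ of the edge between $x$ and $y$, then every walk from $x$ to $z$ crosses this edge. Hence $\kappa_x(z)=h_{x,y}(\kappa_y(z))$.

List the colours of all nodes, seen from $x$, in document order. Write this word as $A_xD_xB_x$, where $D_x$ corresponds to the binary subtree of $x$. Let $y=x\fc$ and $z=x\ns$, and apply the maps $h$ letter by letter. Put $U=h_{x,y}(D_y)$ and $V=h_{x,z}(D_z)$, or the empty word if the successor is missing. Then
\begin{equation}\label{eq:words}
\begin{aligned}
D_x&=\kappa_x(x)\,U\,V,\\
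A_y&=h_{y,x}\bigl(A_x\,\kappa_x(x)\bigr), & B_y&=h_{y,x}(V B_x),\\
A_z&=h_{z,x}\bigl(A_x\,\kappa_x(x)\,U\bigr), & B_z&=h_{z,x}(B_x).
\end{aligned}
\end{equation}
At the root, $A_x$ and $B_x$ are empty.

\paragraph{Summaries}
Let $W$ be a word of colours. A position of $W$ is \emph{extreme} if, for some state $q$, it is among the first $t+1$ or the last $t+1$ positions whose letter contains $q$. Let $\red(W)$ be the subword on the extreme positions. It has at most $10(t+1)m$ letters. The \emph{summary} of $W$ consists of $\red(W)$ and a \emph{residue list}. This list gives each letter whose number of occurrences in $W$ is nonzero modulo $p$, together with that residue. It is empty when $p=1$.

\begin{lemma}\label{lem:summary}
The summary of $WW'$ is computable in polynomial time from those of $W$ and $W'$. For $h=h_{x,y}$, the summary of $h(W)$ is computable in polynomial time from that of $W$ and the relation $L_xS_{x,y}$.
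\end{lemma}

\begin{proof}
Residues are added in the first case, and summed over the preimages of each letter in the second. Deleting non-extreme positions from a word does not change its image under $\red$. An extreme position of $WW'$ is extreme in $W$ or in $W'$. Hence $\red(WW')=\red(\red(W)\red(W'))$.

Suppose that a position is among the first $t+1$ that contain $q$ in $h(W)$. Its letter in $W$ contains some $q'$ with $q\in h(\{q'\})$. Every position that contains $q'$ in $W$ contains $q$ in $h(W)$. So our position is among the first $t+1$ that contain $q'$ in $W$. The same holds for the last $t+1$ positions. Hence $\red(h(W))=\red(h(\red(W)))$.
\end{proof}

\begin{lemma}\label{lem:local}
The local part of $G_\pi$ at $x$ and the summary of $A_xD_xB_x$ determine, in polynomial time, the truth of $\ex\pi$ at $x$ and the local part of $G_{\pi[R]}$ at $x$.
\end{lemma}

\begin{proof}
The positions of $W=A_xD_xB_x$ that contain $q$ are the nodes of $E(x,q)$. So $\ex\pi$ holds if and only if some letter of $\red(W)$ contains $\iota$.

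An extreme position that contains $q$ has the same rank among the positions containing $q$, whether we compute it in $W$ or in $\red(W)$. Also, every rank that occurs in $E(x,q)$ occurs at an extreme position. For the rank $(t,t)$, take the $(t+1)$-th node.

Consider an edge $c\to c'$ with $c$ located at $x$. Thanks to the states $q_d$, both $E(c)$ and $E(c')$ have the form $E(x,q)$. By Lemma~\ref{lem:rank}, $\rk(c',y)$ determines $\rk(c,y)$. So all pairs $(\rk(c,y),\rk(c',y))$ with $y\in E(c')$ can be read from $\red(W)$. These pairs determine the edges of $G_{\pi[R]}$ that come from $c\to c'$, in both the plain and the non-plain case.

The edges from the new initial state depend only on the ranks that occur in $E(x,\iota)$ and on $|E(x,\iota)|\bmod p$. The latter is the sum of the residues of the letters that contain $\iota$.
\end{proof}

\subsection{The Algorithm}

The \emph{true record} of a node $x$ consists of
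\begin{itemize}
\item the modalities defined at $x$, and the truth value at $x$ of each subformula of $\phi$;
\item for each subpath $\pi$ of $\phi$, the local part of $G_\pi$ at $x$, the relations $I_x$ and $L_x$, and the summaries of $A_x$, $D_x$ and $B_x$.
\end{itemize}
A \emph{record} is any data of this format. Consider a triple $(\tau,\tau_1,\tau_2)$ of records, meant for a node and its two successors, where $\tau_i=\bot$ stands for a missing successor. The triple is \emph{consistent} if the following hold.
\begin{enumerate}
\item $\tau$ lists $\fc$ if and only if $\tau_1\ne\bot$, and then $\tau_1$ lists $\ifc$ but not $\ins$. Likewise $\tau$ lists $\ns$ if and only if $\tau_2\neq\bot$, and then $\tau_2$ lists $\ins$ but not $\ifc$.
\item The truth values and local parts in $\tau$ respect the Boolean connectives and the definition of walk graphs. For $\ex\pi$ and $\pi[R]$ they are the values computed in Lemma~\ref{lem:local}.
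\item Equations~\eqref{eq:loops} hold. Equations~\eqref{eq:words} hold for the summaries, with the operations of Lemma~\ref{lem:summary}.
\end{enumerate}
Consistency is decidable in polynomial time. A record is \emph{accepting} if it declares $\phi$ true, lists none of $\ifc,\ins,\ns$, and has for each subpath $L=I$ and the summary of the empty word for $A$ and $B$.

Algorithm~\ref{alg} has a parameter $w$, which must bound the bit length of all true records in all trees. We give such bounds in Section~\ref{sec:complexity}.

\begin{algorithm}
\caption{Satisfiability of $\phi$ at the root}\label{alg}
\begin{algorithmic}
\STATE $X\leftarrow\emptyset$
\REPEAT
\STATE add to $X$ every record $\tau$ of length at most $w$ such that $(\tau,\tau_1,\tau_2)$ is consistent for some $\tau_1,\tau_2\in X\cup\{\bot\}$
\UNTIL{$X$ does not change}
\STATE accept if and only if $X$ contains an accepting record
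\end{algorithmic}
\end{algorithm}

There are $2^{O(w)}$ records of length at most $w$, so the algorithm terminates in time $2^{O(w)}$.

\subsection{Soundness}

\begin{theorem}[Soundness]
If the algorithm accepts, then $\phi$ holds at the root of some tree.
\end{theorem}

\begin{proof}
Start from an accepting record and unfold the triples that first caused records to be added. This gives a finite tree with a record at each node, in which all triples are consistent. Label each node with the propositions that its record declares true. We show by induction on the subexpressions of $\phi$ that every stored value is the true one.

The truth value of a compound formula and the local part of a path are computed, by condition~2, from the values for proper subexpressions. They are correct by induction and Lemma~\ref{lem:local}. Suppose now that the local parts of $G_\pi$ are correct at all nodes. Then the relations $I_x$ are correct by bottom-up induction on the tree, and the relations $L_x$ by top-down induction. This fixes $\kappa_x(x)$ and the maps $h_{x,y}$. By Lemma~\ref{lem:summary}, the summaries of $D_x$ are correct by bottom-up induction, and those of $A_x$ and $B_x$ by top-down induction.
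\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness]
If $\phi$ holds at the root of some tree, then the algorithm accepts.
\end{theorem}

\begin{proof}
The true records of that tree have length at most $w$. They form consistent triples by \eqref{eq:loops}, \eqref{eq:words} and Lemmas~\ref{lem:summary} and~\ref{lem:local}. By bottom-up induction they all enter $X$, and the record of the root is accepting.
\end{proof}

\subsection{Complexity}\label{sec:complexity}

Let $\chi$ bound the number of distinct colours seen from one node, for any subpath and any tree. A residue list has at most $\chi$ entries. So we may take
\begin{equation}\label{eq:w}
w=O(n\,t\,m^2)\quad\text{if }p=1,\qquad\qquad w=O\bigl(n\,(t\,m^2+\chi m)\bigr)\quad\text{otherwise.}
\end{equation}
Clearly $\chi\le2^{5m}$. Without the star there are far fewer colours, even when $m$ is exponential. To prove this we cut the tree into parts on which the selectors have no effect.

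A \emph{region} of a set $Z$ of nodes is a connected component of the binary view with $Z$ deleted. The top node of a region is the root or a successor of a node of $Z$. So there are at most $2|Z|+1$ regions. Put $\Lambda=2tm+2$.

\begin{lemma}\label{lem:regions}
Let $\phi\in\Core(\Gamma)$ and let $\pi$ be a subpath of $\phi$. For every tree and every set $Z$ of nodes there is $Z'\supseteq Z$ with $|Z'|\le\Lambda^{|\pi|}|Z|$ and the following property. Let $P$ be a region of $Z'$, and let $P_0$ be the region of $Z$ that contains it. There are at most $6|\pi|$ subsets of $P$, called generators, such that $E(c)\cap P$ is a union of generators for every configuration $c$ of $G_\pi$ located outside $P_0$.
\end{lemma}

\begin{proof}
We use induction on $\pi$. For a test take $Z'=Z$, since all sets $E(c)\cap P$ in question are empty.

\emph{Axes.} Let $Z'$ be the closure of $Z$ under least common ancestors in the binary view. Then $|Z'|\le2|Z|$. A region $P$ of $Z'$ has at most one neighbour above it. It has at most one neighbour below it, since the least common ancestor of two such neighbours would lie in $P$. A walk that enters $P$ visits one of the at most six configurations $c'$ located at these neighbours. The sets $E(c')\cap P$ are the generators.

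\emph{Union and composition.} Apply the induction hypothesis to $\pi_1$ and $Z$ to get $Z_1$. Then apply it to $\pi_2$ and $Z_1$ to get $Z'$. Let $P_1$ be the region of $Z_1$ with $P\subseteq P_1\subseteq P_0$. Let $\mathcal X_1$ be the generators of $P_1$ for $\pi_1$, and $\mathcal X_2$ those of $P$ for $\pi_2$. A configuration outside $P_0$ is outside $P_1$, so $\mathcal X_2$ covers the configurations of $G_{\pi_2}$.

For $\pi_1\cup\pi_2$ it is enough to add the sets $X\cap P$ with $X\in\mathcal X_1$. For $\pi_1/\pi_2$, a configuration $c$ of $G_{\pi_1}$ has the endpoint set
\[
E(c)=\pi_2\bigl(E_1(c)\cap P_1\bigr)\ \cup\bigcup_{y\in E_1(c)\setminus P_1}E_2(y,\iota_2).
\]
So it is enough to add the sets $\pi_2(X)\cap P$ with $X\in\mathcal X_1$.

\emph{Selection.} Let $\pi=\pi_1[R]$, and obtain $Z_1$ from $\pi_1$ and $Z$. Form $Z'$ by adding to $Z_1$ the first $t$ and the last $t$ nodes of $E_1(c')$, for every $c'$ located in $Z$. This adds at most $2tm|Z|$ nodes.

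Let $c$ be a configuration of $G_{\pi_1}$ outside $P_0$, and let $y\in E_1(c)\cap P$. A walk from $c$ to $(y,f_1)$ visits some $c'$ located in $Z$. Since $y\notin Z'$, we have $\rk(c',y)=(t,t)$. By Lemma~\ref{lem:rank}, $\rk(c,y)=(t,t)$. Thus all nodes of $E_1(c)\cap P$ have the same rank. By Lemma~\ref{lem:graph}, the endpoint set of a configuration of $G_\pi$ outside $P_0$ meets $P$ either in $\emptyset$ or in such a set $E_1(c)\cap P$. So the generators for $\pi_1$, intersected with $P$, suffice.
\end{proof}

\begin{corollary}\label{cor:colours}
For $\phi\in\Core(\Gamma)$ we may take $\chi=(12\Lambda^n+1)\,2^{6n}=2^{O(n^2)}$.
\end{corollary}

\begin{proof}
Let $Z$ consist of $x$ and its neighbours, so that $|Z|\le4$. The colour $\kappa_x(y)$ is determined by the membership of $y$ in the sets $E(c)$ with $c$ located in $Z$. Inside a region of $Z'$, it is therefore determined by the generators that contain $y$. So at most $|Z'|+(2|Z'|+1)2^{6n}$ colours occur.
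\end{proof}

\begin{theorem}\label{thm:upper}
The upper bounds of Theorem~\ref{thm:main}(3) hold.
\end{theorem}

\begin{proof}
By \eqref{eq:m}, $m=O(n)$ if $e_1=0$, and $m=2^{O(n)}$ in any case. If $e_2=0$ then $p=1$. So \eqref{eq:w} and $\chi\le2^{5m}$ make $w$ polynomial if $e_1+e_2=0$, exponential if $e_1+e_2=1$, and doubly exponential if $e_1+e_2=2$. For $\Core(\Gamma)$, Corollary~\ref{cor:colours} gives $w\le2^{O(n^2)}$ in all cases. The algorithm runs in time $2^{O(w)}$.
\end{proof}

\begin{proposition}\label{prop:towerup}
If all selectors of $\Gamma$ are recognizable, then satisfiability of $\Reg(\Gamma)$ is in \TOWER.
\end{proposition}

\begin{proof}
A recognizable selector is a finite union of products of ultimately periodic sets. So $R(|X|,|Y|)$ is definable in monadic second-order logic over ordered trees. Writing out the semantics translates $\phi$ into a sentence of that logic of at most exponential size. The automata construction of \cite{TW68} decides its satisfiability in time bounded by a tower of exponentials of height linear in that size.
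\end{proof}

\section{Lower Bounds}\label{sec:lower}

Satisfiability of $\Core(\emptyset)$ is \EXP-hard \cite{Mar04,BFG08}. This settles the case $e_1=e_2=0$. We now prove the remaining lower bounds of Theorem~\ref{thm:main}.

\subsection{Padded Trees}

Each reduction gives every node exactly one \emph{kind}, which is a proposition. For each kind it prescribes the children as a sequence of distinct kinds, each of which occurs once, optionally, or any number of times. Such constraints are expressible in polynomial size with the axes $\dn$, $\dn^+$ and $\rt^+$, so we describe them in words. Names such as $\nm{cell}$ may stand for unions of kinds.

All trees will be \emph{padded}. This means that the children of the root are, in order, leaves $l_K,\dots,l_1$, one further node, and leaves $r_1,\dots,r_K$. Here $K$ is a large enough constant that depends only on $\Gamma$. The subtree of the middle child is the \emph{body}, and the formula $\nm{body}$ holds exactly there. We put
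\begin{align*}
\pth{all}&=(\tst\top\cup\up^+)/(\tst\top\cup\dn^+),\\
\pth{pad}_{a,b}&=\pth{all}/\tst(l_1\vee\dots\vee l_a\vee r_1\vee\dots\vee r_b).
\end{align*}
Taking the union with $\pth{pad}_{a,b}$ puts $a$ entries before a list of body nodes and $b$ entries after it.

\subsection{Pointers and Congruences}

In this section $n\ge1$ is a parameter. A \emph{block} is a subtree of the body that is a complete binary tree of depth $n$. Its leaves have addresses in $\{0,1\}^n$, where $1$ means going to the right child.

\begin{lemma}[Pointers]\label{lem:pointer}
Let $R$ be a selector that is not plain. From a path $\lambda$ and formulas $\bar\alpha=\alpha_1,\dots,\alpha_n$ one can build in polynomial time, using $R$ and no further star, a path $\pth{ptr}(\lambda,\bar\alpha)$ with the following properties. If $\lambda(x)=\emptyset$, it returns nothing from $x$. If $\lambda(x)$ consists of the root of a block, it returns exactly the leaf of that block whose address is given by the truth values of $\bar\alpha$ at $x$.
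\end{lemma}

\begin{proof}
The \emph{pattern} of length $\ell\geq1$ is the word in $\{0,1\}^\ell$ that marks the entries selected by $R$ from a list of length $\ell$. Call a word a \emph{factor} if it is a factor of some pattern. If neither $01$ nor $10$ is a factor, every pattern is constant. If neither $01$ nor $11$ is, only first entries are selected. If neither $10$ nor $11$ is, only last entries are selected. In each case $R$ would be plain. So at least two of $01,10,11$ are factors, and so is $1$.

For each factor $u$ of length at most two, fix one occurrence in a pattern. If it has $a$ letters before it and $b$ after it, put $\pth{pad}_u=\pth{pad}_{a,b}$. Define
\[
\pi\{\alpha:u,v\}=\bigl(\pi\ \cup\ \tst\alpha/\pth{pad}_u\ \cup\ \tst\neg\alpha/\pth{pad}_v\bigr)[R]/\tst\nm{body}.
\]
If $\alpha$ holds at $x$ and $\pi(x)$ consists of $|u|$ body nodes, this path returns those marked by $u$. If $\alpha$ fails at $x$, the same holds with $v$. If $\pi(x)=\emptyset$, it returns nothing.

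Suppose that $\mu(x)$ is a single node with two children. We want the right child if $\alpha$ holds at $x$, and the left child otherwise. Let $\pth{swap}=\rt^+\cup\lf^+$. Depending on the available factors, one of the following paths does this:
\[
\begin{array}{ll}
01\text{ and }10: & (\mu/\dn)\{\alpha:01,10\},\\
10\text{ and }11: & \bigl((\mu/\dn)\{\alpha:10,11\}/\pth{swap}\bigr)\{\alpha:1,10\},\\
01\text{ and }11: & \bigl((\mu/\dn)\{\alpha:11,01\}/\pth{swap}\bigr)\{\alpha:01,1\}.
\end{array}
\]
Each contains $\mu$ only once. Start from $\mu=\lambda$ and apply this step with $\alpha_1,\dots,\alpha_n$ in turn.
\end{proof}

The \emph{rows} of a selector are the sets $R_i=\{j\mid R(i,j)\}$. Its \emph{columns} are defined symmetrically. A selector is recognizable if and only if its sequence of rows and its sequence of columns are both ultimately periodic. It is aperiodic if and only if both are ultimately constant.

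\begin{lemma}[Congruences]\label{lem:mod}
Let $R$ be recognizable but not aperiodic. There is $p\ge2$ such that, for each path $\pi$ and each $k<p$, one can build with $R$ and no further star a formula $\pth{mod}_k(\pi)$ of size $O(|\pi|)$ with the following property. If $\pi(x)$ lies in the body, then $\pth{mod}_k(\pi)$ holds at $x$ if and only if $|\pi(x)|\equiv k\pmod p$.
\end{lemma}

\begin{proof}
Assume that the sequence of rows is not ultimately constant. Otherwise argue with the columns and exchange left and right pads. Let $p\ge2$ be the least eventual period of the rows. Choose $t$ and $p'$ such that, from index $t$ on, the rows have period $p$ and the columns have period $p'$.

Put $\ell=|\pi(x)|$. The formula $\ex{(\pi\cup\pth{pad}_{a,b+1})[R]/\tst r_1}$ holds at $x$ if and only if $R(\ell+a,b)$. Let $\pth{mod}_k(\pi)$ say that it has the truth value of $R(k+a,b)$, for all $t\le a<t+p$ and $b<t+p'$. By periodicity, this means that $R_{\ell+a}=R_{k+a}$ for all $a\ge t$. By minimality of $p$, that holds if and only if $p$ divides $\ell-k$.
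\end{proof}

\subsection{Two and Three Exponentials}

A \emph{frame of width $M$} is a padded tree whose body has a $\nm{conf}$ node as its root. Each $\nm{conf}$ node has zero or two $\nm{conf}$ children, and owns a \emph{tape}, which is a sequence of $M$ nodes called cells. An \emph{implementation of width $M$} consists of the following.
\begin{itemize}
\item A formula whose models are frames of width $M$, among which every finite full binary tree of $\nm{conf}$ nodes occurs.
\item Paths $\pth{tape}$ from a $\nm{conf}$ node to its cells, $\pth{own}$ from a cell to its $\nm{conf}$ node, and $\pth{next}$ and $\pth{prev}$ from a cell to its neighbours on the tape.
\item For each formula $\psi$, a formula $\pth{old}(\psi)$. At a cell of a non-initial $\nm{conf}$ node, it says that $\psi$ holds at the cell with the same position on the tape of the parent.
\end{itemize}

\begin{lemma}\label{lem:frames}
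If a logic $\Core(\Gamma)$ or $\Reg(\Gamma)$ has implementations of width $2^n$ computable in time polynomial in $n$ and $|\psi|$, then it is 2\EXP-hard. If it has such implementations of width $2^{2^n}$, then it is 3\EXP-hard.
\end{lemma}

\begin{proof}
These classes are alternating exponential space and alternating doubly exponential space \cite{CKS81}. Take an alternating machine that uses $M$ cells, where $n$ is polynomial in the length of the input. We may assume that all computations halt and that each non-halting configuration has two successors. Write the state into the symbol under the head. Then a symbol of the $d$-th successor is a function $F_d$ of the three symbols at and around the same position, with a special mark beyond the ends of the tape.

Using fresh propositions, add the following requirements to the frame formula. Each cell carries one symbol. The initial tape spells the initial configuration: its first cells are specified with $\pth{next}$, and a blank is followed only by a blank. A $\nm{conf}$ node has $\nm{conf}$ children if and only if its state is not halting. A cell of a $d$-th child carries $F_d(a,b,c)$ if it satisfies $\pth{old}(\psi_{abc})$, where $\psi_{abc}$ describes three adjacent symbols with $\pth{prev}$ and $\pth{next}$. Finally, a proposition $\nm{acc}$ on $\nm{conf}$ nodes follows the acceptance rules for halting, existential and universal states, and holds at the initial one. The result is satisfiable if and only if the machine accepts.
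\end{proof}

At a leaf of a block, the formula $\beta_i=\ex{\up^{n-i}/\lf^+}$ gives the $i$-th bit of the address. The path
\[
\pth{nl}=\bigcup_{k<n}\bigl(\tst\ex{\lf^+}/\up\bigr)^k/\rt^+/\bigl(\dn/\tst\ex{\rt^+}\bigr)^k
\]
leads to the next leaf of the same block. Its mirror image $\pth{pl}$ leads to the previous leaf. Roots of blocks have kind $\nm{blk}$.

\begin{proposition}\label{prop:two}
If $R$ is not plain, or is recognizable but not aperiodic, then $\Core(\{R\})$ is 2\EXP-hard.
\end{proposition}

\begin{proof}
Give each $\nm{conf}$ node one $\nm{blk}$ child, and let the $M=2^n$ leaves of this block be its cells. Put $\pth{tape}=\dn/\tst\nm{blk}/\dn^n$, $\pth{own}=\up^{n+1}$, $\pth{next}=\pth{nl}$ and $\pth{prev}=\pth{pl}$. If $R$ is not plain, take
\[
\pth{old}(\psi)=\ex{\pth{ptr}(\pth{own}/\up/\dn/\tst\nm{blk},\ \bar\beta)/\tst\psi}.
\]
In the other case, let $Y=\pth{own}/\up/\pth{tape}$ and
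\[
\pth{diff}=\bigcup_{i\le n}\bigl(\tst\beta_i/Y/\tst\neg\beta_i\ \cup\ \tst\neg\beta_i/Y/\tst\beta_i\bigr).
\]
This path returns all cells of the parent tape except the one at the current position. So $\pth{diff}\cup Y/\tst\psi$ returns $M$ nodes if that cell satisfies $\psi$, and $M-1$ nodes otherwise. With $p$ from Lemma~\ref{lem:mod}, take
\begin{equation}\label{eq:old}
\pth{old}(\psi)=\pth{mod}_{M\bmod p}(\pth{diff}\cup Y/\tst\psi).
\end{equation}
In both cases Lemma~\ref{lem:frames} applies.
\end{proof}

\begin{proposition}\label{prop:three}
Suppose that $\Gamma$ contains a selector that is not plain and a recognizable selector that is not aperiodic (possibly the same). Then $\Reg(\Gamma)$ is 3\EXP-hard.
\end{proposition}

\begin{proof}
Let $M=2^{2^n}$. Each $\nm{conf}$ node has one $\nm{cell}$ child. Each cell has one $\nm{blk}$ child and at most one $\nm{cell}$ child. A tape is thus a vertical chain of cells, and we put
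\begin{align*}
\pth{next}&=\dn/\tst\nm{cell}, & \pth{tape}&=\pth{next}/\pth{next}^*,\\
\pth{prev}&=\up/\tst\nm{cell}, & \pth{own}&=\pth{prev}^*/\up/\tst\nm{conf}.
\end{align*}
A proposition $v$ on the leaves of its block gives each cell a number below $M$, with the least significant bit first. The path $\pth{bits}=\dn/\tst\nm{blk}/\dn^n$ leads from a cell to these leaves, and $\pth{back}=\up^{n+1}$ leads back. Let
\begin{align*}
J&=\pth{ptr}(\pth{back}/\pth{next}/\dn/\tst\nm{blk},\ \bar\beta),\\
J_0&=\pth{ptr}(\pth{back}/\pth{own}/\up/\pth{next}/\dn/\tst\nm{blk},\ \bar\beta).
\end{align*}
From a bit of a cell, $J$ leads to the same bit of the next cell. The path $J_0$ leads to the same bit of the first cell of the parent tape.

We require that the first cell of each tape have number $0$, and that a cell have a next cell if and only if one of its bits is $0$. In that case each of its bits must satisfy
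\[
\ex{J/\tst v}\ \leftrightarrow\ \bigl(v\oplus\neg\ex{\pth{pl}/\pth{pl}^*/\tst\neg v}\bigr),
\]
where $\oplus$ is exclusive or. This is binary incrementation. So each tape has exactly $M$ cells, numbered by their positions.

The path $J_0/J^*$ leads from a bit to the same bit of every cell of the parent tape. Hence
\[
\pth{diff}=\pth{bits}/\bigl(\tst v/J_0/J^*/\tst\neg v\ \cup\ \tst\neg v/J_0/J^*/\tst v\bigr)/\pth{back}
\]
again returns all cells of the parent tape except the one at the current position. Define $\pth{old}$ by \eqref{eq:old}, with $Y=\pth{own}/\up/\pth{tape}$. The value $M\bmod p$ is obtained by $n$ squarings. Lemma~\ref{lem:frames} applies.
\end{proof}

\subsection{A Tower of Exponentials}

\begin{proposition}\label{prop:tower}
If $R$ is recognizable but not anchored, then $\Core(\{R\})$ is \TOWER-hard.
\end{proposition}

\begin{proof}
Let $t,p$ witness recognizability. We claim that there are $i,j\ge t$ such that $R(i,j+1)$ holds and $R(i+1,j)$ fails. On the quadrant $i,j\ge t$, the relation $R$ is given by a subset of $(\mathbb Z/p)^2$. If the claim failed, this subset would be closed under translation by $(1,-1)$. Membership in it would then depend only on $(i+j)\bmod p$. When exactly one coordinate is below $t$, that coordinate and $(i+j)\bmod p$ determine the other one modulo $p$, and hence determine $R(i,j)$. So $R$ would be anchored. This proves the claim, and we fix such $i$ and $j$.

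Let the body be a chain $y_0,\dots,y_k$ of $\nm{pos}$ nodes, each the last child of the previous one. The nodes $y_1,\dots,y_k$ carry the letters of a word. The other children of a $\nm{pos}$ node are $2p$ leaves. In order, they are one $\nm{extra}$ leaf, one $\nm{probe}$, $p-1$ $\nm{fill}$ leaves, and $p-1$ more $\nm{extra}$ leaves. For a path $\pi$ that returns $\nm{pos}$ nodes, put
\[
\overline\pi=\bigl(\pi/\dn/\tst\nm{extra}\ \cup\ \pth{all}/\tst(\nm{probe}\vee\nm{fill})\ \cup\ \pth{pad}_{i,j+2}\bigr)[R]/\tst\nm{probe}/\up .
\]
Each $\nm{pos}$ node contributes $p$ or $2p$ consecutive entries to the list. Every probe has at least $t$ entries on each side. Modulo $p$, the numbers of entries before and after the probe of $y$ are $(i,j+1)$ if $y\notin\pi(x)$, and $(i+1,j)$ if $y\in\pi(x)$. So $\overline\pi(x)$ is the set of $\nm{pos}$ nodes outside $\pi(x)$.

Now translate star-free expressions with complement. A letter $a$ becomes $\dn/\tst(\nm{pos}\wedge a)$. The empty word becomes $\tst\top$ and the empty set $\tst\neg\top$. Union and concatenation become union and composition. If $e$ becomes $\pi_e$, then its complement becomes $\overline{\pi_e\cup\up^+/\tst\nm{pos}}$. By induction, $y_{h'}\in\pi_e(y_h)$ if and only if $h\le h'$ and the letters of $y_{h+1},\dots,y_{h'}$ form a word of $e$.

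So $e$ is nonempty if and only if $\pi_e$ leads from the first $\nm{pos}$ node to the last one in some tree of this shape. The translation is linear. Equivalence of such expressions, and hence their nonemptiness, is \TOWER-complete \cite{Sto74}, \cite[Section~3.1]{Sch16}.
\end{proof}

\subsection{Undecidability}

\begin{proposition}\label{prop:undec}
If $R$ is not recognizable, then satisfiability of $\Core(\{R\})$ is undecidable.
\end{proposition}

\begin{proof}
We apply $R$ only to sets of leaves. Mirroring a tree reverses the order of its leaves, and so exchanges the roles of rows and columns. We may therefore assume that the sequence of rows is not ultimately periodic. Then
\begin{equation}\label{eq:separate}
a\neq b\quad\Longleftrightarrow\quad R(a+u,v)\oplus R(b+u,v)\ \text{ for some }u,v\in\mathbb N .
\end{equation}

We reduce from the halting problem for machines with two counters $c_1,c_2$ that start at zero \cite{Min67}. Add a reserve counter $c_0$. Each increment of $c_1$ or $c_2$ takes a unit from $c_0$, and each decrement returns one. A transition then has zero and nonzero tests, and an effect $(\delta_0,\delta_1,\delta_2)\in\{-1,0,1\}^3$ with sum $0$. It tests $c_h\neq0$ whenever $\delta_h=-1$. The original machine halts if and only if the new one has a halting run from $(M,0,0)$ for some $M\ge1$.

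\emph{Shape.} A \emph{chain} is a sequence of cells, each a child of the previous one. The children of a cell are, in order, one $\nm{token}$ leaf, the next cell if there is one, any number of $\nm{pre}$ leaves, one $\nm{probe}$ leaf, and any number of $\nm{post}$ leaves. Call the last three sorts of leaves \emph{witnesses}. All tokens of a chain precede all its witnesses.

The body is an \emph{outer} chain, of some length $M\geq1$. In its last cell, the place of the next cell is taken by the first $\nm{conf}$ node. The children of a $\nm{conf}$ node are the top cells of three chains, followed by the next $\nm{conf}$ node if there is one. The lengths of the three chains are the counter values, and a chain of length $0$ is absent. Cells have kinds $\nm{cell}_0$, $\nm{cell}_1$, $\nm{cell}_2$ and $\nm{cell}_{\rm out}$ according to their chain.

From a cell of kind $\nm{cell}_h$, the path $\pth{above}=(\tst\top\cup\up^+)/\tst\nm{cell}_h$ stays in the same chain. So $\pth{index}=\pth{above}/\dn/\tst\nm{token}$ returns $a$ tokens from the $a$-th cell. For $h\in\{0,1,2\}$, the path $\pth{above}/\up/\tst\nm{conf}$ finds the owner of the chain, and $\dn/\tst\nm{cell}_h/\dn^+/\tst\nm{token}$ leads from a $\nm{conf}$ node to the tokens of its counter $h$.

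\emph{Bounding the length of a chain.} Let a cell $z$ have $u$ $\nm{pre}$ children and $v$ $\nm{post}$ children. Let $\rho(z)$ consist of tokens and pads that precede the witnesses of $z$. Then
\[
\theta(\rho)=\ex{\bigl(\rho\cup\dn/\tst(\nm{pre}\vee\nm{probe}\vee\nm{post})\bigr)[R]/\tst\nm{probe}}
\]
holds at $z$ if and only if $R(|\rho(z)|+u,v)$.

Now suppose that $\rho$ returns the same $b$ tokens from every cell of a chain $C$, and that they precede the witnesses of $C$. Let $\delta\in\{-1,0,1\}$ satisfy $b+\delta\ge0$. Require
\[
\theta(\pth{index})\oplus\theta(\rho\cup\pth{pad}_{\delta+1,0})
\]
at every cell of $C$. By \eqref{eq:separate}, no cell then has index $b+\delta+1$, so $|C|\le b+\delta$. Conversely, if $|C|\le b+\delta$, then \eqref{eq:separate} lets us choose $u$ and $v$ at each cell so that the requirement holds.

\emph{The formula.} Label each $\nm{conf}$ node with a control state and, except for the last node, with a transition. Require that these form a sequence from the initial state to the halting state, and that all zero and nonzero tests succeed. These tests only ask whether a chain is present. Require $c_1=c_2=0$ in the first configuration. Finally, impose one bound on each chain:
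\begin{itemize}
\item $c_0\le M$ in the first configuration;
\item $c'_h\le c_h+\delta_h$ for each counter, where $c'$ follows $c$ by a transition with effect $\delta$;
\item $M\le c_0+c_1+c_2$ for the last configuration.
\end{itemize}
In each bound, the tokens counted on the right precede the witnesses of the chain on the left. For the last bound this holds because the whole run is nested inside the outer chain.

A halting run gives a model. Conversely, in any model the sum of the counters starts at most $M$, never increases, and ends at least $M$. So all the bounds are equalities, and the model describes a halting run.
\end{proof}

Theorem~\ref{thm:main} now follows. Its first case is Proposition~\ref{prop:undec}. Its second case is Propositions~\ref{prop:towerup} and~\ref{prop:tower}. Its third case is Theorem~\ref{thm:upper} together with Propositions~\ref{prop:two} and~\ref{prop:three} and the hardness of $\Core(\emptyset)$.

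\section{Application to XML Trees}\label{sec:xml}

\subsection{XPath Expressions}\label{sec:xpath}

Our $\pi[R]$ is the XPath filter \texttt{(P)[...]} on a parenthesized path. As in XPath~2.0, it may occur anywhere in a larger path. A predicate attached directly to a reverse axis counts backwards. This transposes the selector, and the four properties used in Theorem~\ref{thm:main} are invariant under transposition.

To eliminate such filters, \cite[Section~4.1]{BGLS10} first expresses them with \texttt{except} and \texttt{intersect}. It then rewrites $\pi_1/(\pi_2\ \texttt{except}\ \pi_3)/\pi_4$ as $\pi_1/\pi_2/\pi_4\ \texttt{except}\ \pi_1/\pi_3/\pi_4$. The second step is not an equivalence. At a node with two children named \texttt{a} and \texttt{b}, the expression
\begin{verbatim}
    child::*/(self::* except self::a)/parent::*
\end{verbatim}
returns that node, whereas the rewritten expression returns nothing. The next corollary gives the exact complexity of the predicates \texttt{[position()=k]} considered there.

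\begin{corollary}
Allow as predicates all Boolean combinations of comparisons of \texttt{position()}, \texttt{last()} or \texttt{last()-position()} with constants written in binary. Then satisfiability is 2\EXP-complete, for both Core XPath and Regular XPath.
\end{corollary}

\begin{proof}
Hardness holds already for $[2]$. If the input has length $n$, all its selectors are aperiodic with a common threshold $t=2^{O(n)}$. By \eqref{eq:m} and \eqref{eq:w}, both $m$ and $w$ are $2^{O(n^2)}$. Consistency is still decidable in time polynomial in $w$.
\end{proof}

By the time hierarchy theorem, no polynomial-time translation that preserves satisfiability can take this language into a logic decidable in \EXP. The extra exponential comes from unbounded nesting.

\begin{corollary}
For a fixed finite set of aperiodic selectors and a fixed bound on the selection depth, satisfiability is \EXP-complete.
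\end{corollary}

\begin{proof}
By \eqref{eq:m} we have $m=O(n)$, so $w$ is polynomial by \eqref{eq:w}.
\end{proof}

\subsection{Containment and Regular Tree Languages}\label{sec:schemas}

A \emph{schema} is a nondeterministic tree automaton over the binary view. A path $\pi_1$ is \emph{contained} in $\pi_2$ if $\pi_1(x)\subseteq\pi_2(x)$ at all nodes of all trees under consideration.

\begin{corollary}
Theorem~\ref{thm:main} also holds for containment. For both problems it remains true when a schema is part of the input, and when each node carries exactly one label.
\end{corollary}

\begin{proof}
Containment fails if and only if $\ex{\pi_1/\tst o}\wedge\neg\ex{\pi_2/\tst o}$ is satisfiable, where $o$ is a fresh mark. Conversely, $\phi$ is unsatisfiable if and only if $\tst\phi$ is contained in $\tst\neg\top$. All classes involved are closed under complement.

To handle a schema, add a state of the automaton to each record and check its transitions as part of consistency. In the \TOWER{} case, express the schema in monadic second-order logic. Uniqueness of labels is a local restriction, from which $o$ is exempt.

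For the lower bounds with single labels, give all original nodes a fresh label $e$, and represent their propositions by additional leaf children. Replace each proposition $a$ by $\ex{\dn/\tst a}$, and follow each axis by $\tst e$. Require that the root have label $e$ and that all nodes without it be leaves. The document order of the original nodes is unchanged, so the selectors act as before.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Positions in XPath}
Satisfiability of Core XPath and Regular XPath is \EXP-complete \cite{Mar04,BFG08}. Translations of positional predicates into other operators appear in \cite{GR05,tCM09,BGLS10}. Ten Cate and Lutz \cite{tCL09} classify extensions of Core XPath by the operators of XPath~2.0. They obtain \EXP{} for path equality, 2\EXP{} for intersection, and non-elementary complexity for complementation and for-loops. Our Proposition~\ref{prop:tower} reduces from the same kind of complementation; its point is that every recognizable selector that is not anchored can simulate it. Baelde, Lick and Schmitz \cite{BLS19} compare decidable fragments with a corpus of real queries, and study extensions of these fragments by several features, including \texttt{last()}. Comparing a position with the count of another path is known to be undecidable; see \cite{tCM09} and the discussion in \cite{BGLS10}. Our selectors look at one list only.

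\paragraph{Counting over trees}
Graded paths \cite{BGLS10}, global numerical constraints \cite{BL14} and Presburger constraints on children \cite{SSMH04} all turn a count into a truth value at a node. A selector turns a path into a new path, and this is the source of the pointers in Lemma~\ref{lem:pointer}. On finite trees, two-variable logic is \textsc{ExpSpace}-complete with threshold counting \cite{BCK17} and 2\EXP-complete with modulo counting \cite{BC17}. The latter result is the closest analogue of our case $e_1=0$, $e_2=1$.

Several of our tools come from earlier work. Keeping a few extreme occurrences is familiar from small-model proofs such as those of \cite{BCK17}, and \cite{BC17} stores residues for each type. Equations~\eqref{eq:loops} are the usual treatment of loops of two-way automata \cite{She59,Var98}. The bottom-up search follows \cite{GLS07,BGLS10}.

\paragraph{Cardinality relations}
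Extending work of Klaedtke and Rue\ss{} \cite{KR03}, B\`es \cite{Bes13} shows that monadic second-order logic over finite orders becomes undecidable when any non-recognizable cardinality relation is added. The separation of numbers by shifts in \eqref{eq:separate} is used there. Proposition~\ref{prop:undec} shows that, on trees, the same boundary already applies to Core XPath, which has no variables. Its proof makes a lossy simulation exact through a conserved total, a device known from lossy counter machines \cite{Sch10}.

\section{Conclusion}\label{sec:conclusion}

We determined the complexity of satisfiability for Core XPath and Regular XPath with any fixed finite set of predicates on position and length. Recognizability marks the limit of decidability, and anchoring marks the limit of elementary complexity. Among anchored predicates, two features cost one exponential each: selections that are not plain, and congruences on the length. The two costs add up when the Kleene star is present, and do not add up without it.

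The classification does not cover predicates that mix a position and a node test under a disjunction, such as \texttt{[position()=1 or self::a]}. It also leaves open the exact picture for the syntax of XPath~1.0, where a parenthesized path may only begin a larger path.

\end{document}
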